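\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\TI}{\textsc{Type I}}
\newcommand{\TII}{\textsc{Type II}}

\begin{document}
\title{On the Uniform Accuracy of the Exponential Approximation in the Distributed Test of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the test of independence between two sources when one of them reaches the detector at rate $R$. The minimum \TII{} error $\beta_n(\epsilon,R)$ is commonly approximated by $e^{-n\xi(R)}$, where $\xi(R)$ is the Ahlswede--Csisz\'ar exponent. The known guarantees for this approximation treat one model at a time, and they deteriorate for large alphabets and small rates. We ask whether the accuracy can instead be read from the predicted value itself. We prove that $\sqrt{-\log\beta_n(\epsilon,R)}$ and $\sqrt{n\xi(R)}$ differ by at most a universal constant times $\sqrt{(C+2)\log(1/(\epsilon(1-\epsilon)))}$, where $C$ is the largest log-likelihood ratio of one sample. This bound does not involve the sample size, the rate or the alphabets, and its order is optimal. It implies the strong converse for every source of finite mutual information, a statement that fails for infinite mutual information. We then consider \TI{} restrictions too stringent for the approximation to apply, and give a corrected exponent that predicts the required number of samples within a universal factor, however unequal the two error levels are. Finally, we exhibit two models with the same exponents at all rates and under all vanishing \TI{} restrictions whose finite-length errors are far apart.
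\end{abstract}

\section{Introduction}
A detector in a sensor network often has to decide whether its own measurements depend on those of a remote device, of which it receives only a compressed description. Ahlswede and Csisz\'ar \cite{ac} found the exponent $\xi(R)$ of the minimum \TII{} error $\beta_n(\epsilon,R)$ of this problem. Since $\beta_n(\epsilon,R)$ involves an optimization over all block encoders, it is natural to design with the approximation $e^{-n\xi(R)}$.

Espinosa, Silva and Piantanida \cite{esp} examined when this practice is justified. They showed that the exponent is unchanged when the \TI{} restriction vanishes sub-exponentially. They also bounded the finite-length gap by means of the log-likelihood ratio and the slope of $\xi$, and estimated the critical number of samples beyond which the approximation is useful. Their bounds contain remainder terms that depend on the model and on the rate. Yet a designer has most need of a guarantee when the alphabets are large, the dependence is weak, or the rate is small, and these are the cases in which a statement about one fixed model says least.

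We therefore ask the following question. \emph{If the approximation predicts a small error, must the prediction be right, whatever the model, the rate and the sample size that produced it? When it is wrong, what should replace it?}

\subsection{Summary of contributions}
\begin{enumerate}
\item Our main result (Theorem \ref{th2}) bounds the gap between $-\log\beta_n(\epsilon,R)$ and $n\xi(R)$, on both sides, using only $n\xi(R)$, $\epsilon$ and the largest log-likelihood ratio $C$. For $\epsilon\le1/2$, the prediction is accurate as soon as $n\xi(R)$ is large compared with $(C+2)\log(1/\epsilon)$. Up to a constant, this is the best guarantee available even without a rate constraint.

\item As a consequence (Theorem \ref{th1}), the limit of \cite{ac,esp} remains valid when the model and the rate vary with $n$. It also holds for every fixed source of finite mutual information on general alphabets.

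\item For every finite model and all error levels $\epsilon,\delta\le1/8$, Theorem \ref{th3} gives a corrected exponent that determines, within a universal factor, the first $n$ with $\beta_n(\epsilon,R)\le\delta$. We evaluate it for the binary symmetric source, and we show that ordinary error exponents cannot play this role.
\end{enumerate}

\subsection{Related works}
The closest converse is that of Liu, van Handel and Verd\'u \cite[Th.~4.11]{lhv}, who proved $-\log\beta_n\le n\xi(R)+O(\sqrt n)$ for finite $\X$. Their coefficient grows with $1/\min_xP_X(x)$, hence with the alphabet size, and it does not shrink with $\xi(R)$. In the other direction, a loss of order $\sqrt n$ for a fixed model can be obtained by one-shot coding methods such as those of \cite{wkt}. Thus the order $\sqrt n$ for a fixed model is not new. What we add is the scale $\sqrt{n\xi(R)}$, the absence of the alphabets, and the optimal order in $C$ and $\epsilon$. Sahasranand and Tyagi \cite{st} obtained bounds of a similar square-root shape for Gaussian and binary symmetric sources with unlimited samples; see also \cite{hlps}. Worst-case bounds for unknown distributions appear in \cite{amn}.

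Pensia, Jog and Loh \cite{pjl} and Kazemi, Pensia and Jog \cite{kpj} determined the sample size of centralized tests at unequal error levels. They also treated samples that are quantized separately, which excludes block encoders. For block encoders, exponentially small \TI{} errors were studied asymptotically by Han and Kobayashi \cite{hk}. Wu and Joudeh \cite{wj} found the exact exponent of the related information bottleneck source coding problem. Our corrected exponent has the min--max--min form found in \cite{wj}, and our converse for it uses an auxiliary source with memory, as theirs does.

The converse of Theorem \ref{th2} starts from the change of measure of Tyagi and Watanabe \cite{tw}, which was applied to testing in \cite{hws}. We also use the envelope description of $\xi$ from \cite{ww}, the stationarity equations of \cite{tpb}, and Huber's idea of clipping likelihood ratios \cite{huber}.

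Section \ref{s2} fixes the notation and recalls known results. Sections \ref{s3} and \ref{s4} state the asymptotic and finite-length results. Section \ref{s5} works out two examples, and Section \ref{s6} closes the paper. All proofs are in the Appendix.

\section{Problem Setting and Preliminaries}\label{s2}
Logarithms are natural. Unless stated otherwise, $(X,Y)\sim P=P_{XY}$ takes values in a finite set $\X\times\Y$, both marginals have full support, and $I(X;Y)>0$. Put $W=P_{Y|X}$ and $Q=P_X\cdot P_Y$. The hypothesis testing (HT) problem is
\[
H_0:\ (X_1^n,Y_1^n)\sim P^n,\qquad H_1:\ (X_1^n,Y_1^n)\sim Q^n .
\]
A scheme of rate $R>0$ consists of an encoder $f_n$ on $\X^n$ with at most $e^{nR}$ values and a detector that observes $(f_n(X_1^n),Y_1^n)$. If $\mathcal A\subset\X^n\times\Y^n$ is the set on which the scheme accepts $H_0$, then
\[
\beta_n(\epsilon,R)\triangleq\inf\{Q^n(\mathcal A):\ P^n(\mathcal A^c)\le\epsilon\},
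\]
the infimum being over schemes of rate $R$. We set
\[
C\triangleq\max_{x,y}\log\frac{P(x,y)}{Q(x,y)},\qquad L\triangleq C+2 .
\]
This is a one-sided version of the constant $C(P_{XY})$ of \cite{esp}. It is never larger, and it stays finite when $P$ has zeros.

We write $\mu(g)$ for the mean of $g$ under $\mu$, $\mu W$ for the output law of $W$ with input $\mu$, and $\D(V\|W|\mu)$ for conditional divergence. Three standard tools are used. The first is the Gibbs formula
\begin{equation}\label{gibbs}
\log\pi(e^g)=\max_\nu\{\nu(g)-\D(\nu\|\pi)\},
\end{equation}
whose unique maximizer is proportional to $\pi e^g$. The second is the minimax theorem for continuous convex--concave functions on compact convex sets. The third is Ville's inequality: a nonnegative supermartingale started at $1$ reaches $e^z$ with probability at most $e^{-z}$.

\subsection{Review of centralized HT results}
For $R\ge\log|\X|$ the detector can be given all the data.

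\begin{lemma}[Strassen \cite{strassen}]\label{lstr}
Let $R\ge\log|\X|$ and $\epsilon\in(0,1)$. If the variance $\sigma^2$ of $\log(P/Q)$ under $P$ is positive, then
\[
-\log\beta_n(\epsilon,R)=nI(X;Y)+\sigma\sqrt n\,\Phi^{-1}(\epsilon)+o(\sqrt n),
\]
where $\Phi$ is the standard normal distribution function.
\end{lemma}

\subsection{Review of distributed HT results}
Define
\begin{equation}\label{xi}
\xi(R)\triangleq\sup\{I(U;Y):\ U-X-Y,\ I(U;X)\le R\},
\end{equation}
where $U$ takes finitely many values. On finite alphabets the supremum is attained. The function $\xi$ is continuous, concave and nondecreasing, with $0<\xi(R)\le R$ for $R>0$.

\begin{lemma}[{\cite[Th.~3]{ac}, \cite[Th.~1]{esp}}]\label{lac}
For a fixed finite model of full support, $-\frac1n\log\beta_n(\epsilon_n,R)\to\xi(R)$ if $\epsilon_n=\epsilon\in(0,1)$, and also if $\epsilon_n\to0$ with $\log(1/\epsilon_n)=o(n)$.
\end{lemma}

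\section{Asymptotic Result}\label{s3}
Our first result removes from Lemma \ref{lac} the assumptions that the model is fixed and that the alphabets are finite.

\begin{theorem}\label{th1}
\begin{itemize}
\item[i)] Let the model, the rate $R_n$ and the restriction $\epsilon_n\in(0,1)$ depend on $n$, and let $\xi_n$ and $C_n$ refer to the $n$th model. Then
\[
(C_n+2)\log\frac1{\epsilon_n(1-\epsilon_n)}=o\big(n\xi_n(R_n)\big)
\quad\Longrightarrow\quad
\frac{-\log\beta_n(\epsilon_n,R_n)}{n\xi_n(R_n)}\to1 .
\]
\item[ii)] Let $P$ be a fixed law on standard Borel alphabets with $I(X;Y)<\infty$. If $\log(1/\epsilon_n)=o(n)$ and $\limsup\epsilon_n<1$, then $-\frac1n\log\beta_n(\epsilon_n,R)\to\xi(R)$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{a1}. Part i) says that ``sub-exponential'' should be measured against $n\xi(R)/(C+2)$ rather than against $n$. For a fixed model and a fixed $\epsilon$, it covers every sequence of rates with $nR_n\to\infty$, however slowly.

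The assumption $I(X;Y)<\infty$ in part ii) cannot be dropped. Let $X$ be uniform on $[0,1]^2$, and let $Y$ consist of a uniform label in $\{1,2\}$ and the corresponding coordinate of $X$. Since the coordinates are independent, $I(U;Y)\le I(U;X)/2$, so $\xi(R)\le R/2$. Now quantize the first coordinate of the first sample into $\lfloor e^{nR}\rfloor$ equal cells. Accept $H_0$ only if the first label is $1$ and the cell matches. This gives $\beta_n(1/2,R)\le e^{-nR}$, an exponent at least twice the predicted one.

\section{Finite-length Results}\label{s4}
The following is our main result. It is proved in Appendix \ref{a2}.

\begin{theorem}\label{th2}
For every model, $n\ge1$, $R>0$ and $\epsilon\in(0,1)$, with $E_n\triangleq n\xi(R)$,
\begin{equation}\label{main}
E_n-7\sqrt{LE_n\log\frac4\epsilon}\ \le\ -\log\beta_n(\epsilon,R)\ \le\ \left(\sqrt{E_n}+2\sqrt{L\log\frac1{1-\epsilon}}\right)^2 .
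\end{equation}
In particular,
\begin{equation}\label{root}
-7\sqrt{L\log\frac4\epsilon}\ \le\ \sqrt{-\log\beta_n(\epsilon,R)}-\sqrt{n\xi(R)}\ \le\ 2\sqrt{L\log\frac1{1-\epsilon}} .
\end{equation}
\end{theorem}

\subsection{Discussion of Theorem \ref{th2}}
\textbf{(i)} Both sides of (\ref{root}) have the optimal order. Fix $C>0$, let $X$ and $Y$ be Bernoulli$(p)$ with $P(1,1)=e^Cp^2$, and take $R=\log2$. For small $p$ the largest log-likelihood ratio is $C$, and
\[
I(X;Y)=p^2e^C(C-1+e^{-C})+O(p^3),\qquad \sigma^2=p^2e^CC^2+O(p^3).
\]
By Lemma \ref{lstr}, the middle term of (\ref{root}) tends to $\frac12\sqrt{\sigma^2/I(X;Y)}\,\Phi^{-1}(\epsilon)$ as $n\to\infty$. As $p\to0$,
\[
\frac{\sigma^2}{I(X;Y)}\to\frac{C^2}{C-1+e^{-C}}\ge\max\{2,C\}\ge\frac L2 .
\]
So for every $C$, the left side of (\ref{root}) is sharp up to a universal factor when $\epsilon\le1/4$, and the right side is when $\epsilon\ge3/4$. This example is centralized. Hence large alphabets and rate constraints together worsen the worst-case accuracy by at most a constant factor.

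\textbf{(ii)} For a fixed model, the loss in exponent is $O(\sqrt{\log(4/\epsilon_n)/n})$. For $\epsilon_n=e^{-n^p}$ this is $O(n^{-(1-p)/2})$, against $O(n^{-(1-p)/3}\log n)$ in \cite[Th.~2]{esp}. For constant $\epsilon$ it confirms that the rate $n^{-1/3}\log n$ discussed there is not intrinsic.

\textbf{(iii)} The theorem remains informative for a fixed message length of $k$ nats. As $n\to\infty$, $n\xi(k/n)$ increases to $\xi'(0)k$, where $\xi'(0)$ is the strong data processing constant \cite{agkn}. For fixed $\epsilon$ and unlimited samples, a \TII{} error $\delta$ therefore requires $\log(1/\delta)/\xi'(0)+O(\sqrt{\log(1/\delta)})$ nats. This extends the first expansion in \cite[Th.~3]{st} to every finite model. A remainder of order $\sqrt n$ gives no information in this regime.

\textbf{(iv)} Alphabet sizes usually enter such bounds through the fluctuations of the type of $X_1^n$. In our proof these fluctuations act only through one function $h$, the Lagrange multiplier of the constraint on the law of $X$ in (\ref{xi}). The key observation (Lemma \ref{lmult}) is that $h\le C$ and $\E e^{-h(X)}\le1$, just as for a log-likelihood ratio. Its fluctuations are therefore controlled by its mean, which is at most $\xi(R)$.

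\subsection{Interpretation of Theorem \ref{th2}}
Let $\epsilon\le1/2$ and $0<\eta\le1$. By (\ref{main}),
\[
n\ \ge\ \frac{49(C+2)\log(4/\epsilon)}{\eta^2\,\xi(R)}
\quad\Longrightarrow\quad
e^{-(1+\eta)n\xi(R)}\le\beta_n(\epsilon,R)\le e^{-(1-\eta)n\xi(R)} .
\]
This is a critical number of samples valid for all models. One can also fix a target $\delta$ and consider
\[
N(\epsilon,\delta,R)\triangleq\min\{n\ge1:\ \beta_n(\epsilon,R)\le\delta\}.
\]
Up to rounding, $N$ is close in ratio to $\log(1/\delta)/\xi(R)$ whenever $\log(1/\delta)$ is large compared with $(C+2)\log(1/\epsilon)$. This leaves out stringent \TI{} restrictions and models with large $C$, which we treat next.

\subsection{A corrected exponent for arbitrary restrictions}
Let $a=\log(1/\epsilon)$ and $b=\log(1/\delta)$. With $\mathrm{TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_1$, define the clipped divergence
\begin{equation}\label{clip}
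\D_b(\nu\|P_Y)\triangleq\min_{\nu'}\{\D(\nu'\|P_Y)+b\,\mathrm{TV}(\nu,\nu')\}
=\max_{g:\Y\to[0,b]}\{\nu(g)-\log P_Y(e^g)\}.
\end{equation}
The equality follows from $b\,\mathrm{TV}(\nu,\nu')=\max_g(\nu-\nu')(g)$, the minimax theorem and (\ref{gibbs}). For a law $\mu$ on $\X$, minimize over channels $V$ from $\X$ to $\Y$:
\begin{equation}\label{psi}
\psi(\mu)\triangleq\min_V\left\{\frac{\D(V\|W|\mu)}a+\frac{\D_b(\mu V\|P_Y)}b\right\}.
\end{equation}
The corrected exponent, normalized by $b$, is
\begin{equation}\label{Xi}
\Xi(\epsilon,\delta,R)\triangleq\inf_{T}\left\{\Big(\frac1a+\frac1b\Big)\D(T\|P_X)+\sup_{U:\,I(U;X)\le R}\E\,\psi(T_{X|U})\right\},
\end{equation}
where $X\sim T$ inside the supremum and $U$ takes finitely many values. Choosing $T=P_X$ and $V=W$ shows that
\begin{equation}\label{triv}
\Xi\le\min\{1,\ \xi(R)/b\}.
\end{equation}

\begin{theorem}\label{th3}
For every model, $R>0$ and $\epsilon,\delta\in(0,1/8]$,
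\[
\frac1{3\,\Xi(\epsilon,\delta,R)}\ \le\ N(\epsilon,\delta,R)\ \le\ \frac{17}{\Xi(\epsilon,\delta,R)} .
\]
\end{theorem}

The proof is in Appendix \ref{a3}. The quantity $\Xi$ differs from $\xi(R)/b$ in three ways. The law $T$ accounts for atypical data at the sensor, and the channel $V$ for atypical noise. These two corrections are familiar from exponential restrictions \cite{hk,wj}. The clipping expresses that one sample cannot usefully supply more than the $b$ nats of evidence needed in total. It disappears as $\delta\to0$ for a fixed model, so no asymptotic exponent records it.

The direct part does not use types. The encoder looks for a codeword that scores well on \emph{some prefix} of its data. The detector applies a sequential test, so the length of the prefix need not be transmitted.

\section{Application Examples}\label{s5}
Our first example shows that exponents alone cannot predict finite-length performance. Let $q$ be a power of two and let $X$ be uniform on $\mathbb F_q^2$. Let $Y=(\ell,\ell(X))$, where $\ell$ is a random linear form independent of $X$. In Model A, $\ell$ is uniform over the two coordinate forms. In Model B, it is uniform over $q+1$ pairwise non-proportional nonzero forms. Model B is the point--line pair known from the study of common information \cite{muchnik}.

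\begin{proposition}\label{p1}
Both models have $C=I(X;Y)=\log q$ and $\xi(R)=\min\{R/2,\log q\}$. In both, $-\frac1n\log\beta_n(\epsilon_n,R)\to\xi(R)$ for every sequence $\epsilon_n\in[0,1/2]$. However, for $R\le2\log q$ and all $n$ and $\epsilon$,
\[
\beta_n(\epsilon,R)\le2e^{-n\xi(R)}\ \text{ in Model A},\qquad
\beta_n(\epsilon,R)\ge1-\epsilon-\tfrac12\sqrt{e^{nR}/q}\ \text{ in Model B}.
\]
\end{proposition}

For instance, take $q=2^{64}$, one bit per sample, $\epsilon=0.1$ and $n=60$. The approximation predicts $2^{-30}$ for both models. The true error is at most $2^{-29}$ in Model A and at least $0.77$ in Model B. The log-likelihood ratio is constant under $H_0$, so this failure is due entirely to the rate constraint. It also shows that $C$ in Theorem \ref{th2} cannot be replaced by the centralized ratio $\sigma^2/I(X;Y)$.

Our second example evaluates the price of a stringent \TI{} restriction.

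\begin{proposition}\label{p2}
Let $X$ be uniform on $\{-1,1\}$, let $W$ be the binary symmetric channel with crossover probability $p\in(0,1/2)$, and put $\rho=1-2p$. For $0<R\le\log2$ and $\epsilon,\delta\in(0,1/8]$, up to universal constant factors,
\[
N(\epsilon,\delta,R)\ \asymp\ \frac{\log(1/\delta)}{\rho^2R}+\frac{\log(1/\epsilon)}{\rho\sqrt R\,\log\big(1+\rho\sqrt R/p\big)} .
\]
\end{proposition}

The first term has the order predicted by the exponential approximation. As $R\to0$, the message length $RN$ has order $(b+pa)/\rho^2$, in agreement with \cite{st}. A different regime appears for $p^2\ll R\ll1$. There, up to the logarithm, the cost of the \TI{} restriction grows like $R^{-1/2}$, whereas that of the \TII{} target grows like $R^{-1}$. Repeating a test with constant error probabilities and taking a majority vote would pay $R^{-1}$ for both.

\section{Summary and Concluding Remarks}\label{s6}
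The accuracy of $e^{-n\xi(R)}$ can be certified from its own value, the \TI{} restriction and the largest log-likelihood ratio. No other feature of the model is needed, and the guarantee matches the best centralized one up to a constant. Outside the range of this guarantee the approximation can fail completely, and the corrected exponent (\ref{Xi}) then gives the right order of the sample size.

We have not optimized the numerical constants. In particular, we do not know whether the best constants in (\ref{root}) equal those of the centralized problem. We have also not addressed the efficient computation of $\Xi$; computing $\xi(R)$ is already NP-hard \cite{bv}.

\appendix

\subsection{Proof of Theorem \ref{th1}}\label{a1}
We use Theorem \ref{th2}, whose proof does not depend on this subsection. Part i) follows on dividing (\ref{main}) by $E_n$, since $\log(4/\epsilon)\le2\log\frac1{\epsilon(1-\epsilon)}$.

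For part ii), take increasing finite partitions that generate the two $\sigma$-fields. Let $[X]_k,[Y]_k$ be the quantized variables and $\xi^{(k)}\le\xi$ their exponent.

Given $U$ admissible in (\ref{xi}), generate $U_k$ from $[X]_k$ through $P_{U|[X]_k}$. Then $I(U_k;[X]_k)=I(U;[X]_k)\le R$. By martingale convergence, the law of $(U_k,[Y]_j)$ tends to that of $(U,[Y]_j)$ for each $j$. Hence $\liminf_k\xi^{(k)}(R)\ge\sup_jI(U;[Y]_j)=I(U;Y)$, and so $\xi^{(k)}(R)\to\xi(R)$. The lower bound in (\ref{main}) for the quantized models now gives the direct part.

Next, the upper bound in (\ref{main}) holds on general alphabets whenever $dP/dQ\le e^C$. To see this, approximate the encoder in $P_X^n$-probability, and each of its finitely many acceptance sets in $P_Y^n$-probability, by objects that depend only on quantized data. Both errors change by arbitrarily little. The quantized model has constant at most $C$ and exponent at most $\xi(R)$, and the bound is continuous in $\epsilon$.

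Now fix $\eta>0$. Since $I(X;Y)<\infty$, some $Z=[Y]_k$ satisfies $I(X;Y|Z)<\eta$. The pair $(X,Z)$ has likelihood ratio at most $1/\min_zP_Z(z)$, the minimum being over the support, and its exponent is at most $\xi(R)$.

Take any scheme with \TI{} error at most $\epsilon_n$, message $J$ and acceptance sets $B_j\subset\Y^n$. Define a new detector, which sees only $(J,Z_1^n)$ and accepts when $P^n_{Y|Z}(B_J|Z_1^n)\ge e^{-2n\eta}$. By Markov's inequality, its \TII{} error is at most $e^{2n\eta}$ times the old one.

Let $P'=P_{XZ}P_{Y|Z}$, so that $\D(P\|P')=I(X;Y|Z)<\eta$. The event that the old detector accepts and the new one rejects has $P'^n$-probability at most $e^{-2n\eta}$. Its $P^n$-probability is thus at most
\[
e^{-n\eta}+P^n\{\log(dP^n/dP'^n)>n\eta\},
\]
which tends to zero by the law of large numbers. The new \TI{} error therefore stays bounded away from $1$. The upper bound in (\ref{main}) for $(X,Z)$ gives $\limsup-\frac1n\log\beta_n(\epsilon_n,R)\le\xi(R)+2\eta$. \hfill$\blacksquare$

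\subsection{Proof of Theorem \ref{th2}}\label{a2}
We need two lemmas, proved in Appendices \ref{a4} and \ref{a5}. Call a real random variable $Z$ with finite range \emph{admissible} if $Z\le C$ and $\E e^{-Z}\le1$. The first lemma is a version of the known fact that such an exponential moment condition implies a Bernstein condition; see \cite{fast}.

\begin{lemma}\label{lmgf}
If $Z$ is admissible, then $\E Z\ge0$ and $\log\E e^{tZ}\le(t+Lt^2)\,\E Z$ for $|t|\le1/L$.
\end{lemma}

For $\lambda\in(0,1]$ let
\[
\xi^*(\lambda)\triangleq\max_{U-X-Y}\{I(U;Y)-\lambda I(U;X)\}=\max_{R\ge0}\{\xi(R)-\lambda R\}.
\]
Since $\xi$ is concave with slopes in $[0,1]$,
\begin{equation}\label{dual}
\xi(R)=\inf_{0<\lambda\le1}\{\xi^*(\lambda)+\lambda R\}.
\end{equation}
Given $U$, put
\[
g(u,y)=\log\frac{P_{Y|U}(y|u)}{P_Y(y)},\qquad v(u,x)=\sum_yW(y|x)g(u,y),\qquad \imath(u,x)=\log\frac{P_{X|U}(x|u)}{P_X(x)} .
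\]
These functions may equal $-\infty$, but only off the support of $(U,X,Y)$. Since $P_{Y|U=u}$ is a mixture of rows of $W$, we have $g\le C$ and $v\le C$.

\begin{lemma}\label{lmult}
For $\lambda\in(0,1]$ there is $h:\X\to\mathbb R$ such that $h(X)$ is admissible, $\E h(X)=\xi^*(\lambda)$, and
\begin{equation}\label{supp}
\D(\mu W\|P_Y)\le\lambda\D(\mu\|P_X)+\mu(h)\quad\text{for every law $\mu$ on $\X$}.
\end{equation}
Moreover, every $U$ attaining $\xi^*(\lambda)$ satisfies $\lambda\,\imath(U,X)=v(U,X)-h(X)$ almost surely.
\end{lemma}

\emph{Direct part.} Put $r=\log(4/\epsilon)$ and $s=\sqrt{LE_nr}$. We may assume $E_n>7s$, so that $E_n>49Lr$ and $s>r$. Choose $R'\in(0,R)$ with $n\xi(R')=E_n-5s$, and let $\lambda$ be a supergradient of $\xi$ at $R'$. By concavity,
\begin{equation}\label{slack}
\lambda n(R-R')\ge5s,\qquad 0<\lambda\le\xi(R')/R'\le1 .
\end{equation}
Let $U$ attain $\xi(R')$. It also attains $\xi^*(\lambda)=\xi(R')-\lambda R'$.

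The variable $g(U,Y)$ is admissible because it is a log-likelihood ratio. So is its conditional mean $v(U,X)$, by Jensen's inequality, and so is $h(X)$. All three have mean at most $\xi(R)$. Apply Lemma \ref{lmgf} and Chernoff's bound with $|t|=\sqrt{r/(LE_n)}\le1/L$. A sum of $n$ independent copies of any of the three deviates from its mean by $2s$ or more, in a given direction, with probability at most $e^{-2|t|s+Lt^2E_n}=e^{-r}$. Hence, for i.i.d.\ triples $(U_i,X_i,Y_i)$,
\begin{equation}\label{tails}
\Pr\Big\{\sum_ig(U_i,Y_i)\le E_n-7s\Big\}\le e^{-r},\qquad
\Pr\Big\{\sum_i\imath(U_i,X_i)>nR-s\Big\}\le2e^{-r}.
\end{equation}
The second bound uses $\lambda\imath=v-h$, $I(U;X)\le R'$, and $nR'+4s/\lambda\le nR-s$, which follows from (\ref{slack}).

Draw $M=\lfloor e^{nR}\rfloor$ codewords independently from $P_U^n$. On receiving the index of $u_1^n$, the detector accepts $H_0$ if $\sum_ig(u_i,y_i)>E_n-7s$. Since $P_Y(e^{g(u,\cdot)})=1$, Markov's inequality bounds the \TII{} error by $e^{-(E_n-7s)}$ for every codebook and every encoder.

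Let $\alpha(u_1^n,x_1^n)$ be the rejection probability of this detector under $W^n(\cdot|x_1^n)$. The encoder selects a codeword that minimizes $\alpha$. For $z\in(0,1)$ and fixed $x_1^n$, let
\[
S_z=\Big\{u_1^n:\ \alpha(u_1^n,x_1^n)\le z,\ \sum_i\imath(u_i,x_i)\le nR-s\Big\}.
\]
Then $P_U^n(S_z)\ge e^{s-nR}P^n_{U|X}(S_z|x_1^n)$. We use the inequality $(1-c_1c_2)^M\le1-c_1+e^{-Mc_2}$ for $c_1,c_2\in[0,1]$ \cite[Lemma 10.5.3]{ct}. Since $Me^{s-nR}\ge e^s/2\ge s\ge r$, the probability that no codeword lies in $S_z$ is at most $P^n_{U|X}(S_z^c|x_1^n)+e^{-r}$.

Integrate over $z$ and average over $x_1^n$. By (\ref{tails}), the mean \TI{} error over codebooks is at most
\[
\E\,\alpha(U_1^n,X_1^n)+2e^{-r}+e^{-r}\le4e^{-r}=\epsilon .
\]
Some codebook attains this value, which proves the lower bound in (\ref{main}).

\emph{Converse part.} Take a scheme with acceptance set $\mathcal A$, \TI{} error at most $\epsilon$ and \TII{} error $\beta$. Put $d=\log\frac1{1-\epsilon}$ and $T=P^n(\cdot|\mathcal A)$. Expectations below are under $T$. By the chain rule,
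\[
\D(T\|P^n)=d_X+d_Y\le d,\qquad d_X=\D(T_{X_1^n}\|P_X^n),\quad d_Y=\D(T_{Y_1^n|X_1^n}\|W^n|T_{X_1^n}).
\]
Let $J=f_n(X_1^n)$, $U_i=(J,X_1^{i-1},Y_1^{i-1})$, $\mu_i=T_{X_i|U_i}$ and $\nu_i=T_{Y_i|U_i}$. The law $T_{JY_1^n}$ is carried by a set of $(P_J\cdot P_Y^n)$-probability $\beta$. Data processing, the chain rule and convexity give
\begin{equation}\label{c0}
-\log\beta\le\D(T_{JY_1^n}\|P_J\cdot P_Y^n)\le d_X+\sum_i\E\,\D(\nu_i\|P_Y).
\end{equation}

Fix $\lambda\in(0,1]$ and $t\in(0,1/L]$, and take $h$ from Lemma \ref{lmult}. For any $\mu$, the function $Z=\log(\mu W/P_Y)$ is admissible under $\mu W$. If $\nu\ll\mu W$, then (\ref{gibbs}), Lemma \ref{lmgf} and (\ref{supp}) give
\begin{align}
\D(\nu\|P_Y)&=\D(\nu\|\mu W)+\nu(Z)\nonumber\\
&\le(1+1/t)\,\D(\nu\|\mu W)+(1+Lt)\,\D(\mu W\|P_Y)\nonumber\\
&\le(1+1/t)\,\D(\nu\|\mu W)+(1+Lt)\big[\lambda\D(\mu\|P_X)+\mu(h)\big].\label{c1}
\end{align}
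We apply this to $(\mu_i,\nu_i)$. The three resulting sums satisfy
\begin{align}
\sum_i\E\,\D(\nu_i\|\mu_iW)&\le\sum_i\E\,\D\big(T_{Y_i|X_1^nY_1^{i-1}}\|W(\cdot|X_i)\big)=d_Y,\label{c2}\\
\sum_i\E\,\D(\mu_i\|P_X)&\le\sum_i\E\,\D(T_{X_iY_i|U_i}\|P)=\D(T\|P^n)+H_T(J)\le d+nR,\label{c3}\\
\sum_i\E\,\mu_i(h)&=\E\sum_ih(X_i)\le d_X/t+(1+Lt)\,n\xi^*(\lambda).\label{c4}
\end{align}
Here (\ref{c2}) follows from joint convexity, since $U_i$ is a function of $(X_1^n,Y_1^{i-1})$. The bound (\ref{c3}) is the chain rule conditionally on $J$. The bound (\ref{c4}) is (\ref{gibbs}) for $P_X^n$, combined with Lemma \ref{lmgf}.

Insert (\ref{c1})--(\ref{c4}) into (\ref{c0}). Using $Lt\le1$, $\lambda\le1$ and $(1+Lt)^2\le1+3Lt$, we obtain
\[
-\log\beta\le(1+3Lt)\,n[\xi^*(\lambda)+\lambda R]+d/t+(L+3)d .
\]
Take the infimum over $\lambda$ using (\ref{dual}), and choose $1/t=L+\sqrt{3LE_n/d}$. Since $L\ge2$,
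\[
-\log\beta\le E_n+2\sqrt{3LE_nd}+(2L+3)d\le\big(\sqrt{E_n}+2\sqrt{Ld}\big)^2 .
\]
This proves (\ref{main}). Finally, (\ref{root}) follows because $E_n-c\sqrt{E_n}\ge(\sqrt{E_n}-c)^2$ for $0\le c\le\sqrt{E_n}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th3}}\label{a3}
\emph{Converse part.} Take a scheme of length $n$ with errors at most $\epsilon$ and $\delta$, and fix a law $T$ on $\X$. Let $X_1^n\sim T^n$, $J=f_n(X_1^n)$ and $U_i=(J,X_1^{i-1})$. Let $\mu_i$ be the law of $X_i$ given $U_i$. Let $V_i$ attain (\ref{psi}) at $\mu_i$, and let $\nu_i'$ attain the minimum in (\ref{clip}) at $\mu_iV_i$. Both are functions of $U_i$.

Given $X_1^n$, draw pairs $(Y_i,Y_i')$ independently over $i$ as follows. First draw $Y_i\sim V_i(\cdot|X_i)$. Then draw $Y_i'$, given $(U_i,Y_i)$, according to a maximal coupling of $\mu_iV_i$ and $\nu_i'$. The variables $Y'_1,\dots,Y'_{i-1}$ depend on $X_1^n$ only through $U_i$. Hence, given $U_i$ and these variables, $Y'_i$ has law $\nu'_i$. Also,
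\[
\Pr\{Y_i\ne Y_i'\text{ for some }i\}\le\theta\triangleq\sum_i\E\,\mathrm{TV}(\mu_iV_i,\nu_i').
\]

Let $\alpha$ be the probability that the detector accepts $(J,Y_1^n)$. It accepts $(J,Y'_1,\dots,Y'_n)$ with probability at least $\alpha-\theta$. We use the inequality $\D(S\|S')\ge S(B)\log(1/S'(B))-\log2$ twice. First compare the law of $(X_1^n,Y_1^n)$ with $P^n$ on the rejection event. Then compare the law of $(J,Y'_1,\dots,Y'_n)$ with $P_J\cdot P_Y^n$ on the acceptance event. This gives
\begin{align*}
a(1-\alpha)-\log2&\le n\D(T\|P_X)+\sum_i\E\,\D(V_i\|W|\mu_i),\\
b(\alpha-\theta)-\log2&\le n\D(T\|P_X)+\sum_i\E\,\D(\nu_i'\|P_Y).
\end{align*}
Divide by $a$ and $b$ respectively and add. Since $a,b\ge3\log2$,
\[
\frac13\le n\Big(\frac1a+\frac1b\Big)\D(T\|P_X)+\sum_i\E\,\psi(\mu_i).
\]
For an independent uniform index $K$, the pair $U=(K,U_K)$, $X=X_K$ has $X\sim T$ and $I(U;X)=H(J)/n\le R$. The last sum equals $n\,\E\psi(T_{X|U})$. As $T$ is arbitrary, $n\Xi\ge1/3$. In particular $\Xi>0$, since $N<\infty$ by Theorem \ref{th2}.

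\emph{Direct part.} By (\ref{triv}), it suffices to construct a scheme for every integer $n\ge16/\Xi$. Put
\[
m=\Big(\frac1a+\frac1b\Big)^{-1},\qquad\kappa=\frac{2R}\Xi,\qquad\gamma=\max\{\epsilon,\delta\}.
\]
Then $e^{-m}\le\sqrt\gamma$ and $nR\ge8\kappa$. Also $\kappa\ge2b>4$, by (\ref{triv}) and $\xi(R)\le R$.

\emph{Step 1: one codeword distribution for all data.} Let $\mathcal G$ be the compact set of functions $g:\Y\to\mathbb R$ with $\max g-\min g\le b$ and $P_Y(e^g)=1$. Each of them satisfies $|g|\le b$. Define the score
\[
\varphi_g(x)=-\frac1a\log\sum_yW(y|x)e^{-ag(y)/b}\ \in[-1,1].
\]
Insert the second form of (\ref{clip}) into (\ref{psi}), restrict to $V\ll W$, and exchange the minimum and the maximum. By (\ref{gibbs}), $\psi(\mu)=\max_{g\in\mathcal G}\mu(\varphi_g)$.

Let $\mathcal K\subset\mathbb R^{\X}$ be the convex hull of $\{e^{\kappa\varphi_g}:g\in\mathcal G\}$, which is compact. Take $T$ and $U$ as in (\ref{Xi}), and let $g_u$ attain $\psi(T_{X|U=u})$. Put $w=\sum_uT_U(u)e^{\kappa\varphi_{g_u}}\in\mathcal K$. For each $x$, apply (\ref{gibbs}) with reference law $T_U$ and test law $T_{U|X=x}$. Averaging over $x$ gives
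\[
\frac{T(\log w)}\kappa\ge\E\,\psi(T_{X|U})-\frac{I(U;X)}\kappa\ge\E\,\psi(T_{X|U})-\frac\Xi2 .
\]
Consequently,
\[
\min_T\max_{w\in\mathcal K}\left\{\frac{\D(T\|P_X)}m+\frac{T(\log w)}\kappa\right\}\ge\frac\Xi2 .
\]
The objective is convex in $T$ and concave in $w$, so a single $w$ achieves this bound for all $T$. Put $\chi=\kappa^{-1}\log w$, and let $G$ be a finitely supported random element of $\mathcal G$ that represents $w$. Minimizing over $T$ by (\ref{gibbs}), we obtain
\begin{equation}\label{two}
P_X(e^{-m\chi})\le e^{-m\Xi/2},\qquad \E\,e^{\kappa\varphi_G(x)}=e^{\kappa\chi(x)}\quad\text{for all }x .
\end{equation}

\emph{Step 2: covering.} Write $H_j=\sum_{i\le j}\chi(x_i)$. Call $x_1^n$ \emph{good} if $H_j\ge j\Xi/2-3$ for all $j\le n$. By the first relation in (\ref{two}), $e^{-m(H_j-j\Xi/2)}$ is a supermartingale under $P_X^n$. By Ville's inequality, $X_1^n$ fails to be good with probability at most $e^{-3m}\le\gamma^{3/2}$.

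For a codeword $(g_1,\dots,g_n)\in\mathcal G^n$, put $F_j=\sum_{i\le j}\varphi_{g_i}(x_i)$. Let $\tau$ be the first $j$ with $F_j\ge3$, or $\infty$ if there is none. The codeword \emph{covers} $x_1^n$ if $\tau\le n$. In that case $F_\tau\le4$, because each score is at most $1$; this is where the clipping is used.

Fix a good $x_1^n$, so that $H_j\ge-3$ for all $j$ and $H_n\ge5$. Let the codeword consist of independent copies of $G$. By the second relation in (\ref{two}), $e^{\kappa(F_j-H_j)}$ is a martingale. Stopping it at $\min\{\tau,n\}$ gives
\[
1\le\Pr\{\tau\le n\}\,e^{7\kappa}+e^{-2\kappa}.
\]
Draw $\lfloor e^{nR}\rfloor-1\ge e^{8\kappa}-2$ such codewords independently. The probability that none covers $x_1^n$ is at most
\[
\exp\big(-(e^{8\kappa}-2)(1-e^{-2\kappa})e^{-7\kappa}\big)\le\exp(-e^\kappa/2)\le e^{-\kappa}\le\gamma^2 .
\]
Hence some codebook leaves uncovered a set of $P_X^n$-probability at most $\gamma^{3/2}+\gamma^2$. Fix such a codebook.

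\emph{Step 3: the test.} The encoder sends the index of a covering codeword, or a failure symbol if there is none. Given a codeword, the detector accepts $H_0$ if
\[
\max_{j\le n}\sum_{i\le j}g_i(y_i)\ge\frac{3b}2 .
\]
Under $H_1$, given the message, $\prod_{i\le j}e^{g_i(Y_i)}$ is a martingale. So the detector accepts with probability at most $\delta^{3/2}$.

Under $H_0$, condition on a covered $x_1^n$. This fixes the codeword and $\tau$. Rejection implies $\sum_{i\le\tau}g_i(Y_i)<3b/2$. By Markov's inequality for $\exp(-\frac ab\sum_{i\le\tau}g_i(Y_i))$, this has probability at most $e^{3a/2-aF_\tau}\le\epsilon^{3/2}$.

On the failure symbol, the detector decides $H_1$ if $\epsilon\ge\delta$ and $H_0$ otherwise. The failure probability is thereby charged only to the error whose allowed level is $\gamma$. That error is at most $2\gamma^{3/2}+\gamma^2\le\gamma$, since $\gamma\le1/8$. The other error is at most $\min\{\epsilon,\delta\}^{3/2}$. \hfill$\blacksquare$

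\subsection{Proof of Lemma \ref{lmgf}}\label{a4}
Let $\omega(z)=e^z-1-z\ge0$, and recall that $\omega(z)/z^2$ is increasing on $\mathbb R$. We claim that $\omega(tz)\le Lt^2\omega(-z)$ for $z\le C$ and $|t|\le1/L$.

If $z\le0$, then $tz\le-z$, and so $\omega(tz)\le t^2\omega(-z)$. If $0<z\le C$, then $tz\le1$, and so $\omega(tz)\le t^2z^2$. Moreover,
\[
(z+2)\,\omega(-z)-z^2=(z+2)e^{-z}+z-2\ge0,
\]
because this function vanishes at $0$ and has derivative $1-(1+z)e^{-z}\ge0$. The claim follows.

Now $0\le\E\,\omega(-Z)=\E e^{-Z}-1+\E Z\le\E Z$. Therefore $\E e^{tZ}=1+t\,\E Z+\E\,\omega(tZ)\le1+(t+Lt^2)\,\E Z$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lmult}}\label{a5}
The number $\xi^*(\lambda)$ is the value at $P_X$ of the upper concave envelope of $\mu\mapsto\D(\mu W\|P_Y)-\lambda\D(\mu\|P_X)$. Since $P_X$ is interior to the simplex, the envelope has a supporting affine function there, which we write as $\mu(h)$. This gives (\ref{supp}) and $\E h(X)=\xi^*(\lambda)$.

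The left side of (\ref{supp}) is nonnegative. Minimizing the right side by (\ref{gibbs}) gives $\E e^{-h(X)/\lambda}\le1$. As $\lambda\le1$, Jensen's inequality yields $\E e^{-h(X)}\le1$.

Let $U$ attain $\xi^*(\lambda)$, and put $\mu_u=P_{X|U=u}$ for each $u$ of positive probability. Then (\ref{supp}) is an equality on average over $u$, and hence at every $\mu_u$. For every $\mu$,
\[
\mu(v(u,\cdot))=\D(\mu W\|P_Y)-\D(\mu W\|\mu_uW)\le\D(\mu W\|P_Y),
\]
with equality at $\mu_u$. Hence $\mu_u$ maximizes $\mu(v(u,\cdot)-h)-\lambda\D(\mu\|P_X)$, and the maximum is $0$. By (\ref{gibbs}),
\[
\mu_u(x)=P_X(x)\,e^{(v(u,x)-h(x))/\lambda},
\]
which is the stated identity. Finally, for each $x$ some $u$ has $\mu_u(x)\ge P_X(x)$. For that $u$ we get $h(x)\le v(u,x)\le C$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{p1}}
In both models $P/Q=q$ on the support of $P$, so $C=I(X;Y)=\log q$. For distinct forms $\ell,\ell'$, the values $\ell(X)$ and $\ell'(X)$ are independent. Hence $I(U;\ell(X))+I(U;\ell'(X))\le I(U;X)$. Averaging over pairs gives $\xi(R)\le\min\{R/2,\log q\}$.

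Forwarding $j=\min\{n,\lfloor nR/(2\log q)\rfloor\}$ samples and checking them gives \TI{} error $0$ and \TII{} error $q^{-j}$. Together with the upper bound in (\ref{main}) at $\epsilon=1/2$, this proves the claims about $\xi(R)$ and the limit.

In Model A, let $j=\lfloor nR/(2\log2)\rfloor\le n\log_2q$. Send $j$ binary digits of the sequence of first coordinates, and the digits in the same positions of the sequence of second coordinates. The detector can check exactly $j$ of these digits. The \TI{} error is $0$ and the \TII{} error is $2^{-j}\le2e^{-nR/2}$.

In Model B, each nontrivial additive character of $\mathbb F_q^2$ is a function of exactly one of the $q+1$ forms. Hence $\mathrm{Var}\,\E[\phi(X)|Y]=\mathrm{Var}\,\phi(X)/(q+1)$ for every $\phi$. The maximal correlation of $n$ independent copies equals that of one copy \cite{wits}. So, for any message $J$ with at most $e^{nR}$ values,
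\[
\chi^2(P_{JY_1^n}\|P_J\cdot P_Y^n)=\sum_j\frac{\mathrm{Var}\,\Pr\{J=j|Y_1^n\}}{P_J(j)}\le\frac{e^{nR}}{q+1}.
\]
The two error probabilities sum to at least $1-\mathrm{TV}\ge1-\frac12\sqrt{\chi^2}$, which gives the claim. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{p2}}
Put $z=\rho\sqrt R$ and $\Lambda(u)=u\log(1+u/p)$. The function $\Lambda$ is increasing, and $\Lambda(u)/u^2$ is decreasing. By Theorem \ref{th3}, it suffices to show
\[
\min\Big\{\frac{z^2}{8b},\frac{\Lambda(z)}{32a}\Big\}\le\Xi\le\min\Big\{\frac{2z^2}b,\frac{6\Lambda(z)}a\Big\}.
\]

For the upper bound take $T=P_X$. Given $U$, put $\theta=|\E[X|U]|$. Pinsker's inequality gives $\E\theta^2\le2R$. The choice $V=W$, with divergence bounded by $\chi^2$, gives $\psi\le\rho^2\theta^2/b$. Hence $\Xi\le2z^2/b$.

Alternatively, raise the crossover probability at the more likely input by $\eta=\rho\theta/(1+\theta)$. The output becomes uniform, and $p+\eta\le1/2$. Bounding the binary divergence by its symmetrization gives
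\[
a\psi\le\eta\log\frac{(p+\eta)(1-p)}{p(1-p-\eta)}\le2\Lambda(\eta)\le2\Lambda(z)\Big(1+\frac{\eta^2}{z^2}\Big).
\]
Since $\E\eta^2\le2z^2$, we get $\Xi\le6\Lambda(z)/a$.

For the lower bound take any $T$. Let $U=XS$, where $S$ is an independent sign with mean $\sqrt R$. Then $I(U;X)\le\log2-H(S)\le R$ and $\rho\,\E[UX]=z$. Given $U=u$, generate $Y$ from $X$ through a channel $V_u$ that attains $\psi(T_{X|U=u})$.

Suppose first that $\E[UY]\ge z/2$. Use $g(y)=z(1+uy)/2\in[0,b]$ in (\ref{clip}). The mean clipped divergence is then at least $z^2/4-\log\cosh(z/2)\ge z^2/8$.

Otherwise $Z=(\rho UX-UY)/2$ has mean at least $z/4$. If $Y$ were generated through $W$, then given $(U,X)$ the variable $Z$ would equal $\pm(B-p)$ with $B$ Bernoulli$(p)$. Its log-moment generating function would then be at most $p\,\omega(t)$ for $t\ge0$. By (\ref{gibbs}),
\[
\E\,\D(V_U\|W|T_{X|U})\ge\sup_{t\ge0}\Big\{\frac{tz}4-p\,\omega(t)\Big\}
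=\Big(p+\frac z4\Big)\log\Big(1+\frac z{4p}\Big)-\frac z4\ge\frac{\Lambda(z/4)}2\ge\frac{\Lambda(z)}{32},
\]
where we used $\log(1+u)\ge2u/(2+u)$. In either case the lower bound follows. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar, ``Hypothesis testing with communication constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~4, pp.~533--542, 1986.
\bibitem{esp} S.~Espinosa, J.~F. Silva, and P.~Piantanida, ``On the exponential approximation of Type II error probability of distributed test of independence,'' arXiv:1910.12831.
\bibitem{lhv} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129.
\bibitem{wkt} S.~Watanabe, S.~Kuzuoka, and V.~Y.~F. Tan, ``Nonasymptotic and second-order achievability bounds for coding with side-information,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015.
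\bibitem{st} K.~R. Sahasranand and H.~Tyagi, ``Communication complexity of distributed high dimensional correlation testing,'' arXiv:2005.10571.
\bibitem{hlps} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, ``Communication complexity of estimating correlations,'' arXiv:1901.09100.
\bibitem{amn} A.~Andoni, T.~Malkin, and N.~S. Nosatzki, ``Two party distribution testing: Communication and security,'' arXiv:1811.04065.
\bibitem{pjl} A.~Pensia, V.~Jog, and P.-L. Loh, ``The sample complexity of simple binary hypothesis testing,'' in \emph{Proc. COLT}, 2024.
\bibitem{kpj} H.~Kazemi, A.~Pensia, and V.~Jog, ``The sample complexity of distributed simple binary hypothesis testing under information constraints,'' arXiv:2506.13686.
\bibitem{hk} T.~S. Han and K.~Kobayashi, ``Exponential-type error probabilities for multiterminal hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~2--14, 1989.
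\bibitem{wj} H.~Wu and H.~Joudeh, ``Exponential error bounds for information bottleneck source coding problems,'' arXiv:2510.08364.
\bibitem{tw} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.
\bibitem{hws} M.~Hamad, M.~Wigger, and M.~Sarkiss, ``Strong converses using change of measure and asymptotic Markov chains,'' arXiv:2205.08910.
\bibitem{ww} H.~S. Witsenhausen and A.~D. Wyner, ``A conditional entropy bound for a pair of discrete random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~5, 1975.
\bibitem{tpb} N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' arXiv:physics/0004057.
\bibitem{huber} P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~36, no.~6, 1965.
\bibitem{strassen} V.~Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Inf. Theory}, 1962, pp.~689--723.
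\bibitem{agkn} V.~Anantharam, A.~Gohari, S.~Kamath, and C.~Nair, ``On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover,'' arXiv:1304.6133.
\bibitem{muchnik} An.~A. Muchnik, ``On common information,'' \emph{Theoret. Comput. Sci.}, vol.~207, no.~2, 1998.
\bibitem{bv} R.~Bruno and U.~Vaccaro, ``The information bottleneck and the privacy funnel are NP-hard,'' arXiv:2610.22272.
\bibitem{fast} T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson, ``Fast rates in statistical and online learning,'' \emph{J. Mach. Learn. Res.}, vol.~16, 2015.
\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{wits} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, 1975.
\end{thebibliography}
\end{document}
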